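# Proof: Bootstrap Intervals with Finite-Sample Coverage for Stratified Counts under Fixed and Count-Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a dataset split into $K$ strata and a predicate that is expensive to evaluate, we want a confidence interval for an aggregate of the matching records. Systems such as ABae use the bootstrap, whose guarantee is only asymptotic. We prove that a Bayesian bootstrap with worst-case "phantom" records has at least nominal coverage, for every sample size, every $K$ and all predicate rates, in two settings.

First, for COUNT under any fixed allocation, with or without replacement, one phantom per stratum suffices. The proof also confirms the coverage conjecture of Fay, Proschan and Brittain for the difference, ratio and odds ratio of two binomial proportions.

Second, we consider sequential Poisson samplers that adapt to the number of matches found so far, separately for each stratum and each value of the statistic. Here one phantom in total suffices for COUNT, and for SUM and AVG of a finite-valued statistic. For COUNT, one such sampler needs no pilot and is unbiased. Asymptotically, it has at most $4/3$ times the variance of the best Poisson allocation with known rates and the same expected cost.

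| Symbol | Description |
|---|---|
| $S_k,\ D_k,\ w_k$ | stratum $k$, its size, and its share $D_k/D$ of the $D$ records |
| $O,\ f,\ V$ | predicate, statistic, and the set of values of the statistic |
| $p_k$ | fraction of $S_k$ that matches |
| $c=(k,v),\ p_c$ | a cell, and the fraction of $S_k$ that matches with value $v$ |
| $X_k,\ X_c$ | observed numbers of matches |
| $y_{c,i}$ | weight of the $i$th match in cell $c$ |
| $E,\ E_0,\ E_{c,i}$ | independent exponential variables with mean 1 |
| $\Gamma_c(x)$ | $\sum_{i\le x}y_{c,i}E_{c,i}$ |
| $P^*$ | probability over the bootstrap, given the data |

*Table 1: Notation.*

## 1 Setup

A dataset is partitioned into strata $S_1,\dots,S_K$, for example by a proxy score. One oracle call on a record reveals the predicate $O\in\{0,1\}$ and the statistic $f$. We assume that $f$ takes values in a known finite set $V\subset[0,1]$. We assume nothing about the proxy. The targets are
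$$\theta=\sum_{k,v}w_k\,v\,p_{kv}\quad\text{(normalized SUM)},\qquad \mu=\theta\Big/\sum_k w_kp_k\quad\text{(AVG)}.$$
AVG requires that some record matches. COUNT is SUM with $V=\{1\}$.

Our bootstraps produce two random variables $L^*$ and $U^*$. For $\alpha\in(0,1)$, the confidence limits are
$$L=\inf\{t:P^*(L^*\le t)\ge\alpha\},\qquad U=\sup\{t:P^*(U^*\ge t)\ge\alpha\}.$$
Call $Q$ a *p-value* if $P(Q\le\alpha)\le\alpha$ for all $\alpha$. Call the bootstrap *valid* for $\theta$ if $P^*(L^*\le\theta)$ and $P^*(U^*\ge\theta)$ are p-values. In that case $P(L>\theta)\le\alpha$ and $P(U<\theta)\le\alpha$.

**Earlier work.** Kang et al. (2021) give an asymptotic argument for the bootstrap in ABae. They warn that it may undercover when a stratum has few samples, and suggest widening the interval without proving a guarantee. Recent adaptive designs also rely on asymptotic intervals (Zhu et al., 2026; Kluger and Bates, 2026). Finite-sample stratified inference can be obtained by optimizing a test over the unknown stratum parameters (Wendell and Schmee, 1996; Spertus et al., 2024). The intervals below need no such optimization.

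Our resampling schemes are versions of the Bayesian bootstrap (Rubin, 1981; Lo, 1988). For a single binomial or Poisson count they give the limits of Clopper and Pearson (1934) and Garwood (1936). Fay, Proschan and Brittain (2015) proposed combining two such distributions, which they call *melding*, and conjectured that coverage is preserved. Fay and Feuer (1997) used one phantom of the largest weight within a gamma approximation.

The closest result is by Vlassis and Thomas (2026), who proved the conjecture of Gaffke (2005): the Bayesian bootstrap with one phantom is a valid test for independent nonnegative observations that *each* have mean at most the null value. We take from their proof the idea of comparing the sampling law with a mixture of exactly calibrated chains, using exponential identities and log-concavity. The nonadaptive case of our Theorem 1 is essentially a Poisson limit of their result.

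Their theorem does not cover fixed-size strata, where the null constrains only a weighted sum of means, or adaptive sampling, where the weighted observations are dependent. Our new tools, Lemmas 4.2 and 4.3, merge two entire chains. We do not use their theorem.

## 2 Algorithm

Algorithm 1 handles COUNT with $n_k$ draws from stratum $k$. For $L^*$ each stratum receives one non-matching phantom, and for $U^*$ one matching phantom. We set $\mathrm{Beta}(0,\cdot)=0$ and $\mathrm{Beta}(\cdot,0)=1$. Let $T_k(x)$ be the $x$th smallest element of a uniformly random $n_k$-subset of $\{1,\dots,D_k\}$, with $T_k(0)=0$. All draws are independent across strata.

**Algorithm 1: fixed allocation.**

1. Draw $n_k$ records uniformly from each $S_k$, and let $X_k$ be the number of matches.
2. If sampling was with replacement, set
$$L^*=\sum_kw_k\,\mathrm{Beta}(X_k,n_k-X_k+1),\qquad U^*=\sum_kw_k\,\mathrm{Beta}(X_k+1,n_k-X_k).$$
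3. If sampling was without replacement, set
$$L^*=\frac1D\sum_kT_k(X_k),\qquad U^*=1-\frac1D\sum_kT_k(n_k-X_k).$$

Algorithm 2 adapts its allocation as it samples. Each cell has a *schedule* $y_{c,1},y_{c,2},\dots$, which can be any bounded positive sequence with infinite sum. Each cell also has a clock, and closes when that clock passes 1. With a decreasing schedule, every match slows the clock and so buys more draws.

**Algorithm 2: count-adaptive allocation.**

1. For each stratum $k$, set $X_{kv}=C_{kv}=0$ for all $v\in V$, and repeat:
   - Draw $e\sim\mathrm{Exp}(1)$. For every $v$, add $e\,y_{kv,X_{kv}+1}$ to $C_{kv}$.
   - If $C_{kv}>1$ for every $v$, stop sampling this stratum.
   - Draw a record from $S_k$ uniformly with replacement and call the oracle.
   - If it matches with value $v$ and $C_{kv}\le1$, increase $X_{kv}$ by one.
2. Set $\hat p_c=\sum_{i\le X_c}y_{c,i}$ and $\hat\theta=\sum_{k,v}w_kv\,\hat p_{kv}$.
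3. Set
$$A^*=\sum_{k,v}w_kv\,\Gamma_{kv}(X_{kv}),\qquad B^*=\sum_{k,v}w_k\Gamma_{kv}(X_{kv}),\qquad h=\max_{k,v}w_k\,y_{kv,X_{kv}+1}.$$
4. For SUM or COUNT, set $L^*=A^*$ and $U^*=A^*+hE_0$. For AVG, divide both by $B^*+hE_0$.

The term $hE_0$ is the single phantom. Its weight is the largest weight that one further match could receive.

## 3 Analysis (Adaptive Allocation)

We first find the law of the counts in Algorithm 2. We then give a schedule that approaches the optimal allocation within a constant factor, without knowing the rates.

**Lemma 3.1 (Law of $X_c$).** *The counts $X_c$ are independent and finite, and*
$$P(X_c\ge x)=P(\Gamma_c(x)\le p_c).\tag{1}$$
*Moreover, $\mathbb E\hat p_c=p_c$ and $\operatorname{Var}\hat p_c=\mathbb E\sum_{i\le X_c}y_{c,i}^2$.*

*Proof.* Extend the draws in each stratum to an infinite sequence, and place them at the partial sums of the variables $e$. By Lemma 6.3, the matches in the different cells form independent Poisson processes with rates $p_c$. If $p_c=0$, the claims are immediate.

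Otherwise, write the gaps between matches as $E'_i/p_c$, with $E_i'$ independent standard exponentials. The clock reads $\sum_{i\le x}y_{c,i}E'_i/p_c$ at the $x$th match. This gives (1), and finiteness follows from $\sum_iy_{c,i}=\infty$.

Let $X_c(u)$ be the count when the clock reads $u\le1$. It moves from $x$ to $x+1$ at rate $p_c/y_{c,x+1}$. Hence
$$\sum_{i\le X_c(u)}y_{c,i}-p_cu\tag{2}$$
is a compensated jump process with bounded jumps, and so a square-integrable martingale. Its quadratic variation is $\sum_{i\le X_c(u)}y_{c,i}^2$. Take $u=1$. ∎

**Proposition 3.1 (Allocation without a Pilot).** *Fix $\nu>0$ and use the schedules*
$$y_{kv,i}=\gamma_k\big(i^{2/3}-(i-1)^{2/3}\big),\qquad\gamma_k=(\nu w_k)^{-2/3}.\tag{3}$$
*Let $N$ be the number of oracle calls, and let $\Lambda_v=\sum_kw_k\sqrt{p_{kv}}$. Then*
$$\operatorname{Var}\hat\theta\le\frac4{3\nu}\sum_vv^2\Lambda_v,\qquad \mathbb EN\le\nu\sum_v\Lambda_v+|V|\,\nu^{2/3}K^{1/3}.$$
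*In particular, for COUNT, with $\Lambda=\sum_kw_k\sqrt{p_k}$,*
$$\mathbb EN\cdot\operatorname{Var}\hat\theta\le\tfrac43\Lambda\big(\Lambda+(K/\nu)^{1/3}\big).\tag{4}$$

*Proof.* Fix a cell and drop its indices. By (2), $\mathbb EX(u)^{2/3}=pu/\gamma$, so $\mathbb EX(u)^{1/3}\le\sqrt{pu/\gamma}$. By Cauchy–Schwarz,
$$\sum_{i\le x}y_i^2\le\gamma^2\int_0^x\tfrac49s^{-2/3}\,ds=\tfrac43\gamma^2x^{1/3}.$$
Thus $w^2\operatorname{Var}\hat p\le\frac43w^2\gamma^{3/2}\sqrt p=4w\sqrt p/(3\nu)$. Summing over cells gives the variance bound.

Draws arrive at rate 1, and the cell closes at the stopping time $\int_0^1du/y_{X(u)+1}$. We have $1/y_{x+1}\le(1+\frac32x^{1/3})/\gamma$. This is an equality for $x=0$, and follows from $y_{x+1}\ge\frac23\gamma(x+1)^{-1/3}$ for $x\ge1$. The expected number of draws while the cell is open is therefore at most
$$\frac1\gamma+\frac3{2\gamma}\int_0^1\sqrt{pu/\gamma}\,du=(\nu w)^{2/3}+\nu w\sqrt p.$$
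Every oracle call occurs while some cell is open. Sum over cells and use $\sum_kw_k^{2/3}\le K^{1/3}$. ∎

For comparison, suppose stratum $k$ receives a Poisson number of draws with mean $n_k$. The estimator $\sum_k w_kX_k/n_k$ has variance $\sum_kw_k^2p_k/n_k\ge\Lambda^2/\sum_k n_k$, with equality for $n_k\propto w_k\sqrt{p_k}$. This is the square-root allocation of Kang et al. with equal standard deviations. As $\nu\to\infty$, (4) is within a factor $4/3$ of it.

Fixed sample sizes improve this benchmark by at most a factor $1-\max_kp_k$, which is negligible for rare predicates. The $K^{1/3}$ overhead has the same form as in Carpentier and Munos (2012).

## 4 Analysis (Coverage)

We now prove that both algorithms are valid. The proof has three steps.

1. Arrange the outcomes of one count in a *ladder*. The probability of each outcome is the drop in the bootstrap p-value across its rung, so validity for one ladder follows by telescoping.
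2. Show that the product of two ladders equals, or is dominated by, a mixture of ladders for their sum.
3. Merge the counts one at a time.

### 4.1 Staircases

Both merging lemmas use the level curves of a monotone array.

**Lemma 4.1 (Staircase).** *Let $R(j,l)\in[0,1]$, for $0\le j\le J+1$ and $0\le l\le J'+1$, be nonincreasing in $j$ and nondecreasing in $l$. For $\omega\in(0,1)$, define*
$$\mathcal P_\omega=\{(j,l):0\le j\le J,\ 0\le l\le J',\ R(j+1,l)\le\omega<R(j,l+1)\}.$$
*Say that a point of $\mathcal P_\omega$ is entered from the left if $\omega\ge R(j,l)$, and from below otherwise. Say that it exits right if $\omega<R(j+1,l+1)$, and up otherwise.*

*Then $\mathcal P_\omega$ is totally ordered coordinatewise. If a point other than the last exits right, the next point is $(j+1,l)$ and is entered from the left. If it exits up, the next point is $(j,l+1)$ and is entered from below.*

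*Proof.* Two points with $j<j'$ and $l>l'$ would give $\omega<R(j',l'+1)\le R(j+1,l)\le\omega$. So the set is totally ordered.

Suppose $(j,l)$ is not last and exits right. No later point has first coordinate $j$, since $R(j+1,l')\ge R(j+1,l+1)>\omega$ for $l'>l$. Hence $j<J$. The inequalities
$$R(j+2,l)\le R(j+1,l)\le\omega<R(j+1,l+1)$$
show that $(j+1,l)$ is in $\mathcal P_\omega$ and is entered from the left. The other case is symmetric. ∎

### 4.2 Exponential Ladders

Call a random variable *regular* if it is a nondegenerate normal variable plus finitely many independent real multiples of exponentials. Its density is smooth and positive, and it is log-concave by Lemma 6.1. All sums of random variables in this section have independent terms.

Write $A\oplus s$ for $A+sE$, and write $F_A$ and $f_A$ for the distribution function and density of $A$. For regular $A$ and real $s,r$,
$$F_A-F_{A\oplus s}=s\,f_{A\oplus s},\qquad F_{A\oplus s}-F_{A\oplus r}=(r-s)\,f_{A\oplus s\oplus r}.\tag{5}$$
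The first identity follows by Fourier transformation, since $sE$ has characteristic function $(1-is\xi)^{-1}$. For the second, apply the first to $A\oplus s$ and to $A\oplus r$, and subtract.

By log-concavity, $f_A(t-u)/f_A(t)$ is nondecreasing in $t$ for $u\ge0$ and nonincreasing for $u\le0$. Averaging over $u$ gives the likelihood ratio ordering
$$A\oplus s\le_{lr}A\le_{lr}A\oplus s'\qquad\text{for }s\le0\le s'.\tag{6}$$

An *exponential ladder* is a finite, possibly empty, sequence of rungs $(A_j,s_j,s_j')$. Here $A_j$ is regular, $s_j\le0\le s_j'$, and $A_j\oplus s_j'$ has the same law as $A_{j+1}\oplus s_{j+1}$. We call $s_j$ the lower step and $s_j'$ the upper step. The *mass* of the rung is
$$P(A_j\oplus s_j\le0)-P(A_j\oplus s_j'\le0)\ \ge 0.$$
The masses telescope, so
$$\text{the rungs with }P(A_j\oplus s_j\le0)\le\alpha\text{ have total mass at most }\alpha.\tag{7}$$

**Lemma 4.2 (Exact Merging).** *Let $(A_j,s_j,s_j')_{j=0}^J$ and $(B_l,r_l,r_l')_{l=0}^{J'}$ be exponential ladders with masses $m_j$ and $m_l'$. There is a random exponential ladder, with rungs labelled by distinct pairs $(j,l)$, such that:*

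1. *A rung labelled $(j,l)$ has variable $A_j+B_l$, lower step in $\{s_j,r_l\}$, and upper step in $\{s_j',r_l'\}$.*
2. *The expected mass of label $(j,l)$, counted as zero when the label is absent, is exactly $m_jm_l'$.*

*Proof.* Put $Z_j=A_j\oplus s_j$ and $Z_{J+1}=A_J\oplus s_J'$. Define $W_l$ in the same way from the second ladder. Let
$$R(j,l)=\frac{\int_{-\infty}^0f_{Z_j}(t)f_{W_l}(-t)\,dt}{\int_{-\infty}^{\infty}f_{Z_j}(t)f_{W_l}(-t)\,dt}=P(Z_j\le0\mid Z_j+W_l=0).$$
By (6), this conditional law increases in likelihood ratio order with $j$ and decreases with $l$. So $R$ satisfies the hypothesis of Lemma 4.1.

Draw $\omega$ uniformly and mak each $(j,l)\in\mathcal P_\omega$ a rung with variable $A_j+B_l$. Its lower step is $s_j$ if it is entered from the left, and $r_l$ otherwise. Its upper step is $s_j'$ if it exits right, and $r_l'$ otherwise. By Lemma 4.1, this is a ladder.

Fix $(j,l)$ and drop these indices. Let $F_x,f_x$ describe $A\oplus x$, and let $G_y,g_y$ describe $B\oplus y$. Put $q(x)=P((A+B)\oplus x\le0)$. For $x\in\{s,s'\}$ and $y\in\{r,r'\}$, write $R_{xy}$ for the value of $R$ at the pair $(A\oplus x,B\oplus y)$. Accounting for the two entrances and the two exits, the expected mass is
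$$(R_{sr'}-R_{sr})q(s)+(R_{sr}-R_{s'r})q(r)-(R_{s'r'}-R_{s'r})q(s')-(R_{sr'}-R_{s'r'})q(r').$$
With $H(x,y)=R_{xy}\,(q(x)-q(y))$, this equals
$$H(s,r')-H(s,r)+H(s',r)-H(s',r').\tag{8}$$

By the second identity in (5), $q(x)-q(y)$ is $y-x$ times the denominator of $R_{xy}$. By the first, $xf_x=F_0-F_x$ and $yg_y=G_0-G_y$. Hence
$$\begin{aligned}H(x,y)&=(y-x)\int_{-\infty}^0f_x(t)g_y(-t)\,dt\\&=\int_{-\infty}^0f_x(t)G_0(-t)\,dt-\int_{-\infty}^0F_0(t)g_y(-t)\,dt-\int_{-\infty}^0\frac{d}{dt}\big[F_x(t)G_y(-t)\big]\,dt.\end{aligned}$$
The first term depends only on $x$ and the second only on $y$, so both cancel in (8). The last term contributes $-F_x(0)G_y(0)$. Therefore (8) equals
$$\big(F_s(0)-F_{s'}(0)\big)\big(G_r(0)-G_{r'}(0)\big)=m_jm_l'.\qquad∎$$

Each merged rung inherits only one lower step. This is why one phantom suffices, however many counts are merged.

**Proposition 4.1 (One Phantom).** *Fix schedules for $c=1,\dots,d$, and numbers $t_c\ge0$. Let $X_1,\dots,X_d$ be independent with $P(X_c\ge x)=P(\Gamma_c(x)\le t_c)$. Let the $a_c$ be real, and let $b(x)\ge\max\{0,\max_c(-a_cy_{c,x_c+1})\}$ for all $x$. Define*
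$$Q(x)=P\Big(\sum_ca_c\big(\Gamma_c(x_c)-t_c\big)-b(x)E_0\le0\Big).$$
*Then $Q(X)$ is a p-value.*

*Proof.* Indices with $a_c=0$ or $t_c=0$ contribute nothing to the sum. Condition on their counts and discard them. If no index remains, then $Q(X)=1$.

Fix an integer $J$ and $\epsilon>0$. For $0\le x\le J$, put
$$A_{c,x}=a_c(\Gamma_c(x)-t_c)+\epsilon\xi_c,$$
where the $\xi_c$ are independent standard normals. Form one ladder for each $c$:

- If $a_c>0$, use the rungs $(A_{c,x},\,0,\,a_cy_{c,x+1})$ in increasing order of $x$.
- If $a_c<0$, use the rungs $(A_{c,x},\,a_cy_{c,x+1},\,0)$ in decreasing order of $x$.

No $\Gamma_c(x)$ has an atom at $t_c>0$. So in both cases the mass of rung $x$ tends to $P(X_c=x)$ as $\epsilon\to0$.

Apply Lemma 4.2 a total of $d-1$ times, each time conditioning on the ladder already drawn. The result is a random ladder labelled by vectors $x\in\{0,\dots,J\}^d$. Rung $x$ has variable $\sum_cA_{c,x_c}$ and lower step at least $-b(x)$. Its expected mass $\pi_\epsilon(x)$ is the product of the original masses, so $\pi_\epsilon(x)\to P(X=x)$.

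Let $Q_\epsilon(x)=P(\sum_cA_{c,x_c}-b(x)E_0\le0)$. By (7), for every $\alpha'$,
$$\sum_{x:\,Q_\epsilon(x)\le\alpha'}\pi_\epsilon(x)\le\alpha'.$$
The portmanteau theorem gives $\limsup_{\epsilon\to0}Q_\epsilon(x)\le Q(x)$. For $\alpha<\alpha'$, letting $\epsilon\to0$ therefore yields
$$P\big(Q(X)\le\alpha,\ \max\nolimits_cX_c\le J\big)\le\alpha'.$$
Finally, let $J\to\infty$ and $\alpha'\downarrow\alpha$. ∎

### 4.3 Discrete Ladders

Sampling without replacement needs a second kind of ladder, for which merging gives an inequality.

Let $T_0,\dots,T_J$ be integer-valued, with positive log-concave mass functions $f_j$ on $\mathbb Z$ and distribution functions $F_j$. Set $f_{J+1}=F_{J+1}=0$ and $\Delta_j=F_j-F_{j+1}$. The sequence is a *discrete ladder* if, for $j<J$,
$$T_j\le_{lr}T_{j+1}\qquad\text{and}\qquad\Delta_j(t-1)/f_{j+1}(t)\text{ is nonincreasing in }t.\tag{9}$$
Rung $j$ has mass $\Delta_j(0)\ge0$. As before, the rungs with $F_j(0)\le\alpha$ have total mass at most $\alpha$.

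**Lemma 4.3 (Monotone Merging).** *Let $(T_j)_{j=0}^J$ and $(T_l')_{l=0}^{J'}$ be discrete ladders, and let $\pi_{jl}$ be the product of their masses. Let $\phi_{jl}\ge0$ be nondecreasing in both indices. There is a monotone lattice path along which the independent sums $T_j+T_l'$ form a discrete ladder, and whose masses $m_{jl}$ satisfy*
$$\sum_{j,l}\pi_{jl}\phi_{jl}\le\sum_{(j,l)\text{ on the path}}m_{jl}\phi_{jl}.$$

*Proof.* Use $g_l$ and $\Delta_l'$ for the second ladder. For $j\le J$ and $l\le J'$, set
$$R(j,l)=P(T_j\le0\mid T_j+T_l'=1).$$
Set $R(J+1,l)=0$ for $l\le J'$, and $R(j,J'+1)=1$ for all $j$. The conditional law is proportional to $f_j(t)g_l(1-t)$, so (9) shows that Lemma 4.1 applies. Every path $\mathcal P_\omega$ ends at $(J,J')$ and exits right there.

Along a path, each step changes one summand, and the other summand is log-concave. The second condition in (9) says that $\Delta_j(\cdot-1)\le_{lr}f_{j+1}$. By Lemma 6.1, convolution preserves both conditions and log-concavity. So every path gives a discrete ladder.

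Define
$$e_{jl}(t)=\Delta_j(t-1)g_l(1-t),\qquad u_{jl}(t)=f_j(t)\Delta_l'(-t).$$
Write $\bar e,\bar u$ for their sums over all $t$, and $e^-,u^-$ for their sums over $t\le0$. A rung $(j,l)$ has mass $\bar e_{jl}$ if it exits right, and $\bar u_{jl}$ if it exits up. For uniform $\omega$, its expected mass is
$$\bar m_{jl}=\big[R(j+1,l+1)-R(j+1,l)\big]\bar e_{jl}+\big[R(j,l+1)-R(j+1,l+1)\big]\bar u_{jl}.$$

The increment of $\Delta_j(t)\Delta_l'(-t)$ from $t-1$ to $t$ is $(u_{jl}-u_{j+1,l}-e_{jl}+e_{j,l+1})(t)$. Summing over $t\le0$, and then over all $t$, gives
$$\pi_{jl}=u^-_{jl}-u^-_{j+1,l}-e^-_{jl}+e^-_{j,l+1},\qquad 0=\bar u_{jl}-\bar u_{j+1,l}-\bar e_{jl}+\bar e_{j,l+1}.$$
Put $a_{jl}=R(j,l+1)\bar u_{jl}-u^-_{jl}$ and $b_{jl}=e^-_{jl}-R(j+1,l)\bar e_{jl}$. The last two displays give
$$\bar m_{jl}-\pi_{jl}=a_{jl}-a_{j+1,l}+b_{jl}-b_{j,l+1},\tag{10}$$
where $a_{J+1,l}=b_{j,J'+1}=0$.

We claim that $a_{jl},b_{jl}\ge0$.

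- For $j<J$, (9) shows that $e_{jl}(t)$ is $f_{j+1}(t)g_l(1-t)$ times a nonincreasing function. Hence $e^-_{jl}\ge R(j+1,l)\bar e_{jl}$.
- For $l<J'$, $u_{jl}(t)$ is $f_j(t)g_{l+1}(1-t)$ times a nondecreasing function. Hence $u^-_{jl}\le R(j,l+1)\bar u_{jl}$.
- The cases $j=J$ and $l=J'$ follow from the boundary values of $R$.

Set $\phi=0$ when an index is $-1$. Summation by parts in (10) gives
$$\sum_{j,l}(\bar m_{jl}-\pi_{jl})\phi_{jl}=\sum_{j,l}a_{jl}(\phi_{jl}-\phi_{j-1,l})+\sum_{j,l}b_{jl}(\phi_{jl}-\phi_{j,l-1})\ge0.$$
Some path is at least as good as the average. ∎

### 4.4 Final Result

**Theorem 1 (Count-Adaptive Allocation).** *For every $K$, every finite $V\subset[0,1]$, all schedules and all rates, the bootstrap of Algorithm 2 is valid for SUM and COUNT. It is valid for AVG whenever some record matches.*

*Proof.* By Lemma 3.1, Proposition 4.1 applies with $t_c=p_c$. Use the following coefficients.

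| Target | $a_{kv}$ | $b$ | Event defining $Q(X)$ |
|---|---|---|---|
| SUM, lower | $w_kv$ | $0$ | $A^*\le\theta$ |
| SUM, upper | $-w_kv$ | $h$ | $A^*+hE_0\ge\theta$ |
| AVG, lower | $w_k(v-\mu)$ | $\mu h$ | $A^*\le\mu(B^*+hE_0)$ |
| AVG, upper | $w_k(\mu-v)$ | $(1-\mu)h$ | $A^*+hE_0\ge\mu(B^*+hE_0)$ |

The condition on $b$ holds because $v,\mu\in[0,1]$. The last two rows use $\sum_{k,v}w_k(v-\mu)p_{kv}=0$. These four events are the ones in the definition of validity. ∎

**Theorem 2 (Binomial Melding).** *Let $X_k\sim\mathrm{Binomial}(n_k,p_k)$ be independent. Given the data, let $\beta_k\sim\mathrm{Beta}(X_k,n_k-X_k+1)$ be independent. Let each $g_k:[0,1]\to[-\infty,\infty]$ be nondecreasing, with $g_k(p_k)$ finite, and with $t\mapsto g_k(1-e^{-t})$ finite and concave on $(0,\infty)$. Then*
$$P^*\Big(\sum_kg_k(\beta_k)\le\sum_kg_k(p_k)\Big)$$
*is a p-value.*

*Proof.* If $p_k\in\{0,1\}$, then $\beta_k\le p_k$ almost surely. Discarding such terms can only decrease the displayed probability. So assume $0<p_k<1$, and put $t_k=-\log(1-p_k)$.

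Use the schedule $y_{k,i}=1/(n_k-i+1)$ for $i\le n_k$, and $y_{k,i}=1$ afterwards. Let $\tilde X_k$ be the counts in Proposition 4.1. By Lemma 6.2, we may take
$$X_k=\min(\tilde X_k,n_k),\qquad \beta_k=1-e^{-\Gamma_k(X_k)}.$$
Let $a_k\ge0$ be a supergradient of $g_k(1-e^{-t})$ at $t_k$. Then
$$g_k(\beta_k)-g_k(p_k)\le a_k\big(\Gamma_k(X_k)-t_k\big)\le a_k\big(\Gamma_k(\tilde X_k)-t_k\big).$$
So the probability in the theorem is at least $Q(\tilde X)$ from Proposition 4.1, with $b=0$. ∎

The hypothesis holds for nonnegative multiples of $p$, $\log p$, $-\log(1-p)$ and $\operatorname{logit}p$. For a negative multiple of any of these, exchange successes and failures in that sample. Theorem 2 therefore gives valid lower and upper limits for **every linear combination of independent binomial proportions**.

For two samples, these are the melded limits of Fay, Proschan and Brittain. Their conjecture follows for the difference and, when $0<p_1,p_2<1$, for the ratio and the odds ratio. Their interval for the difference of two Poisson rates is covered by Proposition 4.1 with constant schedules.

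**Theorem 3 (Fixed Allocation).** *For every $K$, all sample sizes and all rates, the bootstrap of Algorithm 1 is valid for COUNT, with or without replacement.*

*Proof.* Complementing the predicate exchanges the two limits, so it suffices to treat $L^*$. With replacement, apply Theorem 2 with $g_k(p)=w_kp$.

Without replacement, let $M_k=D_kp_k$. By symmetry among the records,
$$P(X_k\ge x)=P(T_k(x)\le M_k).$$
Temporarily write $m=D_k$, $n=n_k$ and $T=T_k$. For $0\le x<n$,
$$P(T(x+1)=t)=\frac{\binom{t-1}{x}\binom{m-t}{n-x-1}}{\binom mn},\qquad P\big(T(x)\le t-1<T(x+1)\big)=\frac{\binom{t-1}{x}\binom{m-t+1}{n-x}}{\binom mn}.$$
The first expression is log-concave in $t$. Both have the same support, and the second divided by the first is $(m-t+1)/(n-x)$, which decreases in $t$.

The supports move to the right as $x$ increases. For $x\ge1$, the likelihood ratio of $T(x+1)$ to $T(x)$ on their common support is proportional to $(t-x)/(m-n+x+1-t)$, which increases in $t$. So both likelihood ratio orderings in (9) hold.

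To make the mass functions positive, add independent variables $\xi_k$ with $P(\xi_k=t)\propto\epsilon^{|t|}$ on $\mathbb Z$. By Lemma 6.1, $(T_k(x)-M_k+\xi_k)_{x=0}^{n_k}$ is a discrete ladder. Define
$$Q_\epsilon(x)=P\Big(\sum_k\big(T_k(x_k)-M_k+\xi_k\big)\le0\Big).$$
The function $\phi(x)=\mathbf 1\{Q_\epsilon(x)\le\alpha'\}$ is nondecreasing in each coordinate.

Apply Lemma 4.3 a total of $K-1$ times, each time summing $\phi$ against the masses of the ladders not involved in that merge. Monotonicity persists because the paths are monotone. The product mass of $\{Q_\epsilon\le\alpha'\}$ is thus at most its mass in a single ladder whose distribution functions at zero are the values $Q_\epsilon(x)$. That mass is at most $\alpha'$.

As $\epsilon\to0$, the product masses tend to $P(X=x)$, and $Q_\epsilon(X)$ tends to $P^*(L^*\le\theta)$. There are finitely many outcomes, so $P(P^*(L^*\le\theta)\le\alpha)\le\alpha'$ for every $\alpha'>\alpha$. Let $\alpha'\downarrow\alpha$. ∎

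### 4.5 Sample Reuse

For COUNT, Algorithm 2 uses every draw for both allocation and estimation. A separate pilot may also be used in any way.

**Corollary 4.1.** *Theorems 1 and 3 remain true if the strata, sample sizes and schedules are chosen by any rule from a pilot, and the algorithms then use fresh draws. Without replacement, one may apply Algorithm 1 to the unlabelled records and add the known pilot count.*

*Proof.* Condition on the pilot. ∎

Simply pooling a pilot with the second stage can make the ordinary bootstrap fail completely. Run ABae with sample reuse on $K$ equal strata, with two pilot draws per stratum and second-stage budget $K$. Let every record match, and let $f$ be Bernoulli$(1/4)$ in every stratum.

A fraction of the strata tending to $3/8$ have unequal pilot values. With probability tending to one, each of these receives three more draws, and the other strata receive none. The estimate therefore converges to
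$$\frac1{16}+\frac38\cdot\frac{1+3/4}{5}=\frac{31}{160}\ne\frac14.$$
Resampling within strata has variance $O(1/K)$, so its coverage tends to zero as $K\to\infty$. This does not contradict asymptotic validity for fixed $K$.

## 5 Bootstrap Length

### 5.1 Length

The guarantee for SUM and COUNT costs nothing to first order in the two regimes below. Let $z$ be the $1-\alpha$ quantile of the standard normal distribution, and let $\tau^2=\operatorname{Var}\hat\theta>0$.

**Proposition 5.1.** *For fixed $\alpha$, we have $L=\hat\theta-(z+o_P(1))\tau$ and $U=\hat\theta+(z+o_P(1))\tau$ in each of these cases:*

1. *Algorithm 2 for SUM or COUNT, along any sequence of problems with $h_0/\tau\to0$, where $h_0=\sup_{k,v,i}w_ky_{kv,i}$. The number of strata is unrestricted.*
2. *Algorithm 1 with replacement and $\hat\theta=\sum_kw_kX_k/n_k$, with $K$, $w_k$ and $p_k\in(0,1)$ fixed, and $\min_kn_k\to\infty$.*

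*Proof.* In the first case, $A^*$ has conditional mean $\hat\theta$ and conditional variance
$$\hat\tau^2=\sum_{k,v}\sum_{i\le X_{kv}}(w_kv\,y_{kv,i})^2.$$
By Lemma 3.1, $\mathbb E\hat\tau^2=\tau^2$. Each cell's contribution to $\hat\tau^2$ is an $h_0$-Lipschitz function of its contribution to $\hat\theta$. By independence, $\operatorname{Var}\hat\tau^2\le h_0^2\tau^2$, so $\hat\tau/\tau\to1$ in probability.

The conditional Lyapunov ratio of $A^*$ is $O(h_0/\hat\tau)$. Hence $(A^*-\hat\theta)/\tau$ is asymptotically standard normal given the data. The phantom is at most $h_0E_0$, which is negligible on this scale.

In the second case, the central limit theorem for uniform order statistics applies to each Beta variable. It is asymptotically normal with center $X_k/n_k$ and variance $p_k(1-p_k)/n_k$. The $K$ variables are independent. ∎

### 5.2 Practical Considerations

Simulating the quantiles preserves coverage. Draw $B$ copies of $L^*$ and report the $r$th smallest, where $r=\lfloor\alpha(B+1)\rfloor\ge1$. Given the data, the number of copies at most $\theta$ is Binomial$(B,Q)$ for a p-value $Q$. Since $Q$ is stochastically at least uniform, this number is below $r$ with probability at most $r/(B+1)$. The upper limit is symmetric.

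A statistic with arbitrary values in $[0,1]$ can be used in Algorithm 2 after unbiased random rounding to a finite grid. This preserves SUM, AVG and coverage, but it adds variance.

Three restrictions remain.

- The cost of Algorithm 2 is random, and the factor $4/3$ is proved only for COUNT.
- A cell's weights may depend on the current data only through that cell's own count. We do not prove coverage for ABae's pooled two-stage estimator. General two-stage rules can invalidate even normal tests that ignore the design (Proschan and Hunsberger, 1995).
- We do not prove the analogue of Theorem 3 for a real-valued statistic with fixed sample sizes.

## 6 Appendix

For nonnegative integrable functions on $\mathbb R$ or $\mathbb Z$, write $f\le_{lr}g$ if $f(s)g(t)\ge f(t)g(s)$ whenever $s\le t$. For random variables, the order refers to their densities. Log-concavity includes having an interval as support.

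**Lemma 6.1** (Karlin, 1968; Shaked and Shanthikumar, 2007, §1.C). *On $\mathbb R$ or $\mathbb Z$, a convolution of log-concave densities is log-concave. Likelihood ratio order implies stochastic order. If $f\le_{lr}g$ and $\kappa$ is a log-concave density, then $f*\kappa\le_{lr}g*\kappa$.*

**Lemma 6.2** (Rényi, 1953). *Let $U_{(x)}$ be the $x$th smallest of $n$ independent uniform variables. Then $U_{(x)}\sim\mathrm{Beta}(x,n-x+1)$ and $P(U_{(x)}\le p)=P(\mathrm{Binomial}(n,p)\ge x)$. Moreover, $-\log(1-U_{(x)})$ has the law of $\sum_{i\le x}E_i/(n-i+1)$.*

**Lemma 6.3** (Kingman, 1993, Colouring Theorem). *Give each point of a unit-rate Poisson process the colour $c$ with probability $p_c$, independently. Then the colour classes are independent Poisson processes with rates $p_c$.*
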